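\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Central Limit Theorem for Stochastic Gradient Descent Quantile Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wei, Li, Chen and Wu proved that the stationary distribution of the stochastic gradient descent (SGD) quantile estimator becomes Gaussian, after centering and scaling, as the constant learning rate tends to zero. This paper proves their theorem in three short steps, without moment generating functions, truncation of the state space, or compactness arguments. The idea is to weight the characteristic function by the secant slope of the distribution function. By stationarity, the derivative of the weighted transform is an explicit multiple of the unweighted one, and the two transforms agree in the limit as soon as the estimator is consistent. The proof covers every quantile level, rational or not, and requires only that the distribution function have a positive derivative at the quantile. The same weight gives the joint central limit theorem for several quantiles.
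\end{abstract}

\begin{IEEEkeywords}
stochastic gradient descent, quantile estimation, stationary distribution, characteristic function, asymptotic normality
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{E}{stimating} a quantile from a data stream is one of the oldest uses of stochastic approximation (\cite{RM51}). Stochastic gradient descent (SGD) on the quantile loss stores one number and moves it up or down after each observation. With a constant learning rate $\eta$ the iterates never settle, so their long-run accuracy is described by a stationary distribution.

Wei, Li, Chen and Wu \cite{WLCW} established a central limit theorem (CLT) for this distribution as $\eta\to0$. They derive an approximate differential equation for the characteristic function of the standardized error. Differentiating that function introduces the error itself as an unbounded factor, which has to be controlled although the restoring force of the algorithm is bounded. To do so they prove a moment inequality of Tweedie's type, bound a moment generating function, and truncate the state space. They then expand the transition probabilities into six sums and treat a neighborhood of frequency zero separately. We show that all of these stages can be omitted by differentiating a slightly different transform.

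\subsection{Our Contributions}
Let $X,X_1,X_2,\ldots$ be i.i.d.\ with distribution function $F$, and let $\theta^*$ be their quantile at level $\tau\in(0,1)$. The SGD recursion is
\begin{equation}\label{sgd}
\theta_{n+1}=\theta_n+\eta\,(\tau-\ind_{X_{n+1}\le\theta_n}).
\end{equation}
Let $\theta$ follow a stationary distribution of \eqref{sgd}, and put $Z=(\theta-\theta^*)/\sqrt\eta$. In place of $\E e^{itZ}$ we differentiate
\[
\E\Big[\frac{F(\theta)-\tau}{F'(\theta^*)(\theta-\theta^*)}\,e^{itZ}\Big].
\]
The denominator cancels the unbounded factor, and what remains can be computed exactly from stationarity. Removing the weight afterwards requires only that $\theta\to\theta^*$ in probability, at no particular rate.

This observation has three consequences. \textbf{(a)} It gives a short proof of the main result of \cite{WLCW}, which is Theorem~1 and Proposition~2 there. Section~\ref{sec_proof} contains the whole argument and uses no auxiliary lemma. \textbf{(b)} The hypotheses become weaker: $\tau$ need not be rational, and a locally $C^2$ density is replaced by one derivative of $F$ at one point (Section~\ref{sec_results}). \textbf{(c)} The joint CLT of \cite{WLCW} follows without any imported moment bound (Appendix~\ref{app_joint}). For completeness we also prove existence and uniqueness of the stationary distribution (Section~\ref{sec_chain}), including the irrational levels left as a conjecture in \cite{WLCW}.

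\subsection{Related Works}
\textbf{Small-step limits.} Gaussian limits for chains that move by small steps go back at least to Norman and Graham \cite{NG68}; see \cite{KH81,Pflug86} for stochastic approximation. Norman \cite{Norman70} proved approximate normality of stationary distributions for additive learning models, which have the same form as \eqref{sgd}. We have not compared his hypotheses with ours, and we claim no priority for the limit law. For smooth and strongly convex SGD with additive noise, Chen, Mou and Maguluri \cite{CMM} bound the second moment of the standardized error, extract convergent subsequences, and identify the limit through its characteristic function. The multivariate appendix of \cite{WLCW} ends in the same way, using moment bounds from \cite{ZHCX}. Wang et al.\ \cite{Wang26} obtain rates in smooth settings by Stein's method. Zhang, Mao and Mukherjee \cite{ZMM} allow flat minima and subquadratic tails, but assume a continuously differentiable stochastic gradient, which excludes \eqref{sgd}.

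\noindent\textbf{Quantile SGD.} The closest work is \cite{WLCW}. More recently, Wei, Li, Wang and Wu \cite{WLWW} obtained a finite-sample Gaussian approximation for online quantile regression at every level $\tau$, assuming a bounded density with a Lipschitz condition at the quantile. They first localize the iterates at scale $\sqrt\eta$, then control a martingale remainder and a nonlinear residual, and apply a Gaussian coupling to a weighted sum. This yields information at finite $n$, which our argument does not. For the stationary limit, we need none of these ingredients.

\noindent\textbf{Origin of the tools.} Testing stationarity against exponentials is the starting point of \cite{WLCW,CMM} and of the transform method in queueing theory (\cite{HLM20}). Proving a CLT through an approximate differential equation for the characteristic function is associated with Tikhomirov \cite{Tikh}. Writing the drift as a slope times the error is classical in stochastic approximation (\cite{Fabian68}). The Lyapunov argument in Step~1 below, and the Krylov--Bogolyubov averaging and monotone coupling in Appendix~\ref{app_chain}, are standard. What we have not seen elsewhere is the use of that slope as a weight inside the transform, which makes the derivative exactly computable.

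\subsection{Notation}
We write $\ind_A$ for the indicator of $A$, $x\wedge y$ for $\min(x,y)$, $|\cdot|$ for the modulus or the Euclidean norm, and $\stackrel{\mathcal D}{\to}$ for convergence in distribution. The constants $c$, $C$ and those implied by $\mathcal O(\cdot)$ do not depend on $\eta$.

\section{The Markov Chain of Quantile SGD}\label{sec_chain}
A probability measure $\pi$ on $\R$ is \emph{stationary} for \eqref{sgd} if, for $\theta\sim\pi$ independent of $X$, the variable
\begin{equation}\label{onestep}
\theta'=\theta+\eta(\tau-I),\qquad I=\ind_{X\le\theta},
\end{equation}
again has law $\pi$. When $\tau=p/q$ in lowest terms, the chain stays on the lattice $\theta_0+(\eta/q)\Z$. The object studied in \cite{WLCW} is the stationary distribution on this lattice.

\begin{proposition}[Stationary distribution]\label{prop_chain}
Fix $\eta>0$, and suppose that
\begin{equation}\label{sign}
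(x-\theta^*)(F(x)-\tau)>0\quad\text{for all }x\ne\theta^*.
\end{equation}
\begin{enumerate}
\item[(a)] If $\tau=p/q$ in lowest terms, each lattice $\theta_0+(\eta/q)\Z$ carries exactly one stationary distribution.
\item[(b)] If $\tau$ is irrational, there is exactly one stationary distribution on $\R$, and it has no atoms.
\item[(c)] If $F$ is strictly increasing and rational levels $\tau_l$ tend to an irrational $\tau$, the distributions in (a) converge weakly to the one in (b).
\end{enumerate}
\end{proposition}

Part (a) is contained in Proposition~1 of \cite{WLCW}, and part (c) is Conjecture~1 there. The proof is in Appendix~\ref{app_chain}. Our proof of the CLT does not use this proposition, since it applies to any stationary distribution.

\section{Theoretical Results}\label{sec_results}
We impose one condition on the data.

\begin{assumption}[Derivative at the quantile]\label{asm}
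We have $F(\theta^*)=\tau$, and $F$ is differentiable at $\theta^*$ with $a=F'(\theta^*)>0$.
\end{assumption}

Since $F$ is nondecreasing, Assumption~\ref{asm} implies \eqref{sign}. The assumption holds with $a=f_X(\theta^*)$ whenever $X$ has a density $f_X$ that is continuous and positive at $\theta^*$. In particular, it follows from Assumption~1 of \cite{WLCW}.

\begin{theorem}[Characteristic function]\label{thm_main}
Let $\tau\in(0,1)$ and let Assumption~\ref{asm} hold. For each $\eta>0$, let $\theta$ follow any stationary distribution of \eqref{sgd}, and let $\phi_\eta$ be the characteristic function of $(\theta-\theta^*)/\sqrt\eta$. Then, for every $t\in\R$,
\[
\lim_{\eta\to0}\phi_\eta(t)=e^{-Vt^2/2},\qquad V=\frac{\tau(1-\tau)}{2a}.
\]
\end{theorem}

By L\'evy's continuity theorem, this is equivalent to the following statement.

\begin{proposition}[Asymptotic normality]\label{prop_clt}
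In the setting of Theorem~\ref{thm_main},
\[
\frac{\theta-\theta^*}{\sqrt\eta}\stackrel{\mathcal D}{\to}
\mathcal N\Big(0,\frac{\tau(1-\tau)}{2a}\Big)\quad\text{as }\eta\to0.
\]
\end{proposition}

\begin{remark}[Centering and initialization]
In \cite{WLCW} the chain is centered at the lattice point $x_0$ nearest to $\theta^*$. As $|x_0-\theta^*|\le\eta$, this multiplies $\phi_\eta(t)$ by a factor tending to $1$. Hence Theorem~1 and Proposition~2 of \cite{WLCW} follow for every initial point, even one that varies with $\eta$.
\end{remark}

\section{Proof of Theorem \ref{thm_main}}\label{sec_proof}
Translate so that $\theta^*=0$, and put $Z=\theta/\sqrt\eta$. Take $\theta'$ and $I$ from \eqref{onestep}, so that $\E[I\mid\theta]=F(\theta)$. Define
\[
\rho(x)=\frac{F(x)-\tau}{ax}\quad(x\ne0),\qquad\rho(0)=1.
\]
By Assumption~\ref{asm}, $\rho$ is continuous at $0$. Since $|F-\tau|\le1$, it is also bounded on $\R$.

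\textbf{Step 1.} \emph{The weight $\rho(\theta)$ tends to one.} Let $G(x)=\sqrt{1+x^2}$ and $H=(F-\tau)G'$. Since $G''\le1$ and $|\theta'-\theta|\le\eta$, Taylor's formula gives
\[
\E[G(\theta')-G(\theta)]\le-\eta\,\E H(\theta)+\eta^2/2.
\]
The left side is zero. Indeed, $G(\theta')\wedge M-G(\theta)\wedge M$ has mean zero by stationarity and is at most $\eta$ in absolute value, so we may let $M\to\infty$. Therefore
\begin{equation}\label{drift}
\E H(\theta)\le\eta/2.
\end{equation}
Both factors of $H$ are nondecreasing and have the sign of $x$. Thus $H\ge0$, and $H(x)\ge H(\delta)\wedge H(-\delta)>0$ whenever $|x|\ge\delta>0$. By Markov's inequality $\theta\to0$ in probability, and by bounded convergence
\[
\varepsilon_\eta:=\E|\rho(\theta)-1|\to0.
\]

\textbf{Step 2.} \emph{An exact identity.} Put $u=t\sqrt\eta$. Because $I\in\{0,1\}$, we have $e^{-iuI}=1-(1-e^{-iu})I$. Stationarity then gives
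\begin{align*}
\phi_\eta(t)&=\E\big[e^{itZ}e^{iu(\tau-I)}\big]\\
&=e^{i\tau u}\big\{\phi_\eta(t)-(1-e^{-iu})\,\E[F(\theta)e^{itZ}]\big\}.
\end{align*}
For $0<|u|<2\pi$ this rearranges to
\begin{equation}\label{identity}
\E\big[(F(\theta)-\tau)e^{itZ}\big]=\kappa(u)\,\phi_\eta(t),
\end{equation}
where, as $u\to0$,
\[
\kappa(u):=\frac{1-e^{-i\tau u}}{1-e^{-iu}}-\tau
=\frac{i\tau(1-\tau)}{2}\,u+\mathcal O(u^2).
\]

\textbf{Step 3.} \emph{The weighted transform.} Let $\psi_\eta(t)=\E[\rho(\theta)e^{itZ}]$, so that $|\psi_\eta-\phi_\eta|\le\varepsilon_\eta$ on $\R$. For fixed $\eta$, the variable $Z\rho(\theta)=(F(\theta)-\tau)/(a\sqrt\eta)$ is bounded. Hence $\psi_\eta$ is $C^1$ and may be differentiated under the expectation. Fix $T>0$. By \eqref{identity}, for small $\eta$ and uniformly in $0<|t|\le T$,
\begin{align*}
\psi_\eta'(t)&=\frac{i\,\kappa(t\sqrt\eta)}{a\sqrt\eta}\,\phi_\eta(t)\\
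&=-Vt\,\psi_\eta(t)+\mathcal O(\varepsilon_\eta+\sqrt\eta).
\end{align*}
Multiply by $e^{Vt^2/2}$ and integrate from $0$, where $|\psi_\eta(0)-1|\le\varepsilon_\eta$. This gives $e^{Vt^2/2}\psi_\eta(t)=1+\mathcal O(\varepsilon_\eta+\sqrt\eta)$ for $|t|\le T$. Consequently,
\begin{equation}\label{final}
\sup_{|t|\le T}\big|\phi_\eta(t)-e^{-Vt^2/2}\big|
=\mathcal O(\varepsilon_\eta+\sqrt\eta)\to0,
\end{equation}
and the theorem is proved.\hfill$\square$

\section{Discussion}
The proof uses each feature of the problem for one purpose. Monotonicity of $F$ gives consistency, the two-valued update gives the identity \eqref{identity}, and differentiability at $\theta^*$ makes the weight bounded and close to one. The lattice plays no role, which is why the arithmetic of $\tau$ does not matter.

The shorter argument also gives a smaller error. Suppose that $\theta^*=0$ and $F(x)=\tau+ax+\mathcal O(x^2)$ near $0$, as is the case in \cite{WLCW}. Then $|\rho(x)-1|\le C(|x|\wedge1)$ and $H(x)\ge c(x^2\wedge1)$. By \eqref{drift} and the Cauchy--Schwarz inequality, $\varepsilon_\eta=\mathcal O(\sqrt\eta)$. The error in \eqref{final} is therefore $\mathcal O(\sqrt\eta)$, whereas the proof in \cite{WLCW} gives $\mathcal O(\eta^{1/4}\log^2\eta)$.

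The exponential concentration inequality and the online density estimator of \cite{WLCW} are separate results, which we neither use nor reprove.

\appendices
\section{Proof of Proposition \ref{prop_chain}}\label{app_chain}
\begin{proof}
Take $\theta^*=0$. Modulo $\eta$, each step of \eqref{sgd} is the rotation by $\eta\tau$. In case (a), the only invariant law of this rotation on the $q$ residues of the lattice is the uniform one. In case (b), its only invariant law on $\R/\eta\Z$ is also uniform, because invariance forces all nonconstant Fourier coefficients to vanish.

\emph{Existence.} By \eqref{sign} and monotonicity, there is $c\in(0,1]$ such that $x(F(x)-\tau)\ge c|x|-2$ for all $x$. Start at a fixed $\theta_0$ and sum the inequalities
\[
\E[\theta_{k+1}^2-\theta_k^2]\le-2\eta\,\E[\theta_k(F(\theta_k)-\tau)]+\eta^2
\]
over $k<n$. The average $\mu_n$ of the laws of $\theta_0,\ldots,\theta_{n-1}$ then satisfies
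\begin{equation}\label{firstmoment}
c\int|x|\,\mu_n(dx)\le2+\frac\eta2+\frac{\theta_0^2}{2n\eta}.
\end{equation}
So $(\mu_n)$ has a weak limit point $\pi$. One step of the chain changes $\mu_n$ by at most $1/n$ in total variation. In case (a), all these laws live on one lattice and their point masses converge along the subsequence, so $\pi$ is stationary. In case (b), $\pi$ modulo $\eta$ is invariant under the rotation, so $\pi$ has no atoms. The map
\begin{equation}\label{map}
(x,y,\tau)\mapsto x+\eta(\tau-\ind_{y\le x})
\end{equation}
is continuous off $\{x=y\}$, which is a null set for the product of $\pi$ and the law of $X$. By the continuous mapping theorem, $\pi$ is stationary.

\emph{Crossings.} Almost surely, $\theta_n<0\le\theta_{n+1}$ for infinitely many $n$. To see this, recall that a random walk with bounded, nonzero i.i.d.\ steps of nonpositive mean is almost surely unbounded below \cite[Sec.~XII.2]{Feller}. While $\theta_n\ge0$, the increments of the chain are at most $\eta(\tau-\ind_{X_{n+1}\le0})$, which are the steps of such a walk. So the chain cannot remain in $[0,\infty)$ from some time on. The symmetric comparison with $\eta(\tau-\ind_{X_{n+1}<0})$ shows that it cannot remain in $(-\infty,0)$.

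\emph{Uniqueness.} In either case, two stationary distributions agree modulo $\eta$. We can therefore draw $\theta_0$ and $\tilde\theta_0$ from them with $\tilde\theta_0-\theta_0\in\eta\Z$. Run both chains with the same data. Their distance decreases by $\eta$ with conditional probability $|F(\tilde\theta_n)-F(\theta_n)|$ and is otherwise unchanged, and their order is never reversed. Hence
\[
\E\Big[\sum_{n\ge0}|F(\tilde\theta_n)-F(\theta_n)|\;\Big|\;\theta_0,\tilde\theta_0\Big]
\le\frac{|\tilde\theta_0-\theta_0|}{\eta},
\]
and the series converges almost surely. Suppose that the chains never meet, say $\tilde\theta_n\ge\theta_n+\eta$ for all $n$. At each of the crossing times above we have $-\eta\tau\le\theta_n<0$, so that
\[
F(\tilde\theta_n)-F(\theta_n)\ge F(\eta(1-\tau))-\tau>0.
\]
The series would then diverge. Thus the chains merge almost surely, and the two stationary distributions coincide.

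\emph{Part (c).} A strictly increasing $F$ satisfies \eqref{sign} at every level, with the corresponding quantile. By uniqueness, the distribution $\pi_l$ at level $\tau_l$ is a limit point of the averages constructed above. The bound \eqref{firstmoment} holds with a single $c$ for all levels near $\tau$, so $(\pi_l)$ is tight. Modulo $\eta$, any limit point is invariant under the rotation by $\eta\tau$, so it has no atoms. The continuous mapping theorem, applied to \eqref{map}, shows that it is stationary at level $\tau$. It is therefore the distribution in (b).
\end{proof}

\section{The Joint CLT}\label{app_joint}
In this appendix $X=(X_1,\ldots,X_d)^\top$ is a random vector with marginal distribution functions $F_j$, and subscripts denote coordinates. Coordinate $j$ of the estimator follows \eqref{sgd} at level $\tau_j$, with a common learning rate. For rational levels, the set
\[
\theta_0+\eta(\tau_1,\ldots,\tau_d)^\top\Z+\eta\Z^d
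\]
is discrete and contains the trajectory started from the vector $\theta_0$. It carries exactly one stationary distribution. Indeed, modulo $\eta\Z^d$ it is a single finite orbit of a rotation, and the tightness and merging arguments of Appendix~\ref{app_chain} apply to each coordinate.

\begin{theorem}[Joint asymptotic normality]\label{thm_joint}
Suppose that each pair $(F_j,\tau_j)$ satisfies Assumption~\ref{asm}, with quantile $\theta_j^*$ and derivative $a_j$. For each $\eta$, let $\theta$ follow any stationary distribution on $\R^d$. Then $(\theta-\theta^*)/\sqrt\eta\stackrel{\mathcal D}{\to}\mathcal N(0,V)$ as $\eta\to0$, where $V_{jk}=\Sigma_{jk}/(a_j+a_k)$ and
\[
\Sigma_{jk}=\Prob(X_j\le\theta_j^*,\,X_k\le\theta_k^*)-\tau_j\tau_k.
\]
\end{theorem}

This is the limit in Theorem~3 of \cite{WLCW}, where the marginal densities $f_{X_j}(\theta_j^*)$ enter as the derivatives $a_j$. No joint density is needed here.

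\begin{proof}
Take $\theta^*=0$, and let $\phi_\eta$ be the characteristic function of $Z=\theta/\sqrt\eta$. Define $\rho_j$ and $H_j$ from $(F_j,\tau_j)$ as in Section~\ref{sec_proof}. With $X$ independent of $\theta$, set
\begin{gather*}
\xi_j=\tau_j-\ind_{X_j\le\theta_j},\qquad
B_j=\frac{F_j(\theta_j)-\tau_j}{\sqrt\eta},\\
\psi_\eta(t)=\E\Big[e^{it^\top Z}\prod_{k=1}^d\rho_k(\theta_k)\Big].
\end{gather*}
Below, $o(1)$ is uniform for $t$ in a fixed ball centered at $0$.

Step~1 applies to each coordinate. Hence any product of the bounded weights $\rho_k(\theta_k)$ tends to $1$ in $L^2$, and $\psi_\eta=\phi_\eta+o(1)$. Also $|F_j-\tau_j|\le C|G'|$, so $(F_j-\tau_j)^2\le CH_j$, and \eqref{drift} gives $\E B_j^2=\mathcal O(1)$. Since $a_jZ_j\rho_j(\theta_j)=B_j$, the Cauchy--Schwarz inequality yields
\begin{align}
a_j\partial_j\psi_\eta(t)
&=i\,\E\Big[B_je^{it^\top Z}\prod_{k\ne j}\rho_k(\theta_k)\Big]\nonumber\\
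&=i\,\E[B_je^{it^\top Z}]+o(1).\label{grad}
\end{align}

Stationarity says that $\E[e^{it^\top Z}(e^{i\sqrt\eta\,t^\top\xi}-1)]=0$. Expand the inner exponential, use $\E[\xi_j\mid\theta]=-\sqrt\eta B_j$, and divide by $-\eta$:
\begin{multline}\label{jointstat}
i\sum_jt_j\E[B_je^{it^\top Z}]+\tfrac12\E[(t^\top\xi)^2e^{it^\top Z}]\\
=\mathcal O(\sqrt\eta\,|t|^3).
\end{multline}
The vector with entries $\tau_j-\ind_{X_j\le0}$ is independent of $\theta$ and has second moment matrix $\Sigma$. It differs from $\xi$ with probability at most $\sqrt\eta\sum_j\E|B_j|=o(1)$. The last expectation in \eqref{jointstat} is thus $t^\top\Sigma t\,\psi_\eta(t)+o(1)|t|^2$. With $A=\operatorname{diag}(a_1,\ldots,a_d)$, equations \eqref{grad} and \eqref{jointstat} give
\[
(At)^\top\nabla\psi_\eta(t)+\tfrac12t^\top\Sigma t\,\psi_\eta(t)=o(1)|t|.
\]
Because $AV+VA=\Sigma$, the function $D_\eta(t)=e^{t^\top Vt/2}\psi_\eta(t)$ satisfies $(At)^\top\nabla D_\eta(t)=o(1)|t|$. Integrating along $t(s)=e^{-sA}t$, which decays exponentially, we obtain
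\[
D_\eta(t)-D_\eta(0)=\int_0^\infty(At(s))^\top\nabla D_\eta(t(s))\,ds=o(1).
\]
Since $D_\eta(0)\to1$, it follows that $\phi_\eta(t)\to e^{-t^\top Vt/2}$. L\'evy's continuity theorem completes the proof.
\end{proof}

\end{document}
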